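# Sharp confounding bounds for group-free group fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-free group fairness, introduced by Liu, Do, Usunier and Nickel, measures inequality between unobserved groups by smoothing outcomes with a network similarity kernel. Its guarantee is an interval that should contain the measured inequality when non-sensitive attributes also shape the kernel. The interval was stated for two equal groups, balanced binary outcomes and the normalized variance. In this work, we show that both of its endpoints can fail, and we determine the exact endpoints in that setting. We then remove the restrictions. For arbitrary groups and nonnegative outcomes, we give an optimal closed-form interval for the normalized variance. For every generalized entropy index, we determine the worst overestimate and underestimate up to constant factors. Given total inequality, the measure controls the ground truth at a polynomial rate when the entropy parameter $\alpha$ exceeds one, and only at a logarithmic rate for the Theil index. For $\alpha<1$, the measure can tend to zero while the ground truth does not. We close with a modified measure that satisfies a linear lower bound.

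## 1 Introduction

Group fairness compares outcomes across protected groups, whose labels are often unavailable or too sensitive to collect. Liu et al. [8] proposed using a social network in place of the labels. Since similar people tend to be connected, averaging each person's outcome over similar people should approximate the mean of that person's group. An inequality index applied to these averages then stands in for between-group inequality [12, 14].

People also connect through attributes that are not sensitive, so the approach needs a bound on the effect of these confounders. Proposition 2 of [8] is, to our knowledge, the only such bound for this measure. Write $\Delta^0$ for the ground-truth inequality and $\Delta'$ for the measured one. Let $a$ and $b=1-a$ be the shares of similarity due to the sensitive attribute and to the confounders. For two equal groups, balanced binary outcomes and the normalized variance, the proposition asserts

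$$
a^2\Delta^0\ \le\ \Delta'\ \le\ \Delta^0+b^2(1-\Delta^0). \tag{1}
$$

The lower bound matters most, because it says that a small measured value implies a small true disparity.

In this paper, we show that (1) needs an additional hypothesis, and we determine what holds without it. We also cover unequal groups and continuous outcomes, both of which occur in the experiments of [8]. Our contributions are the following.

- **Exact Bounds.** In the setting of (1), we find the infimum and the maximum of $\Delta'$ for all parameter values. For small $\Delta^0$, the infimum has order $(\Delta^0)^2$, or $(\Delta^0)^{3/2}$ if there is only one confounder (Proposition 1).
- **Arbitrary Populations.** For any groups and outcomes with total normalized variance $T$, we prove $|\Delta'-a\Delta^0|\le b\sqrt{T\Delta'}$, and we show that both sides are optimal (Proposition 2).
- **All Generalized Entropies.** We determine the worst-case errors for every $\alpha$, jointly in the confounding share and the level of inequality, up to constants (Proposition 3). We also give bounds for kernels with unequal weights (Proposition 4).
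- **A Linear Guarantee.** A modified measure, which is still group-free, is always at least $a\Delta^0$ (Proposition 5).

All proofs are in Appendix A.

## 2 Method

We first fix the model. We then solve the setting of (1) and remove its restrictions in turn.

### 2.1 Background

Consider $n$ individuals. We write $\mathbb E$ for the population average, $\langle u,v\rangle=\mathbb E[uv]$ and $\|u\|^2=\mathbb E[u^2]$. The outcome vector $y$ is nonnegative and nonconstant. All our indices are scale invariant, so we take $\mathbb Ey=1$.

The generalized entropy index with parameter $\alpha$ is

$$
F_\alpha(y)=\mathbb E\,\phi_\alpha(y),\qquad \phi_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)}.
$$

The limiting cases are $\phi_1(t)=t\log t-t+1$, which gives the Theil index, and $\phi_0(t)=t-1-\log t$. Outcomes must be positive when $\alpha\le0$. The normalized variance is $2F_2(y)=\|y-1\|^2$.

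Given a column-normalized kernel $K$, the group-free measure $\Delta'$ of [8] applies an index $F$ to the entrywise ratio $Ky/K\mathbf 1$, with weights $K\mathbf 1$.

The *averaging matrix* of a partition replaces each entry of a vector by the mean of its block. It is a doubly stochastic orthogonal projection. Let $P$ be the averaging matrix of the sensitive groups, and $Q_c$ that of a confounding attribute $c$. A *partition kernel with confounding share* $b\in(0,1)$ is

$$
K=aP+bQ,\qquad a=1-b,\qquad Q=\sum_c\beta_cQ_c, \tag{2}
$$

where the $\beta_c\ge0$ sum to one. The numbers and sizes of groups and blocks are arbitrary. A kernel with a smaller share also has the form (2), since $P$ may be one of the $Q_c$. We compare

$$
\Delta^0=F(Py),\qquad \Delta'=F(Ky),\qquad T=F(y).
$$

By Jensen's inequality, $\Delta^0$ and $\Delta'$ are at most $T$.

In [8], the sensitive kernel is $(pn/2)P$ and the confounding kernels are $\lambda_cQ_c$, with blocks of equal size and $\sum_c\lambda_c\le qn/2$. After normalization, this is (2) with $b=q/(p+q)$. Here we read each confounding kernel as constant on its blocks, as the proof in [8] does. Our counterexamples remain valid if nonconstant blocks are allowed, and Section 2.5 covers such kernels.

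### 2.2 Two groups with binary outcomes

Let $F$ be the normalized variance. Suppose that two groups of equal size have positive-label rates $\frac12+\epsilon$ and $\frac12-\epsilon$. With $\rho=2\epsilon$, we have $\Delta^0=\rho^2$ and $T=1$.

Call the positive members of the first group and the negative members of the second *concordant*, and call everyone else *discordant*. Their population shares are

$$
m=\frac{1+\rho}2,\qquad \bar m=\frac{1-\rho}2.
$$

Twelve individuals suffice to violate (1). Take two groups of six, with four and two positive labels, and let $p=3$ and $q=1$. Then (1) gives the interval $[1/16,\,1/6]$. Let a single confounder split the population into six pairs. The table shows the smoothed 0/1 labels in the first group. Those in the second group are one minus these.

| Pairing | Concordant | Discordant | $\Delta'$ |
|---|---|---|---|
| Concordant within groups, discordant across groups | $3/4$ | $5/8$ | $3/16>1/6$ |
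| Concordant across groups, discordant within groups | $5/8$ | $1/2$ | $1/24<1/16$ |

Appendix A.2 of [8] argues that the extreme confounders either reveal every label or average over everyone. The table shows that revealing only some labels can have a larger effect. The next proposition gives the true extremes.

**Proposition 1 (Exact inequality bounds).** *In this setting, let $0<\rho<1$ and define*

$$
\begin{aligned}
\Lambda(v)&=m\Big(a\rho-b\,\frac{\bar m}{m}\,\frac{v(1-v)}{1+v}\Big)^2+\bar m\,(a\rho-bv)^2,\\
L&=\min_{0\le v\le1}\Lambda(v),\\
L_1&=a^2\rho^2-(1-\rho)\max_{0\le v\le 1}\frac{bv(2a\rho-bv)}{1+v},\\
U&=\rho^2+b^2(1-\rho^2)+\bar m\,b\,\max(2a\rho-b,\,0).
\end{aligned}
$$

*Every kernel (2) satisfies $L\le\Delta'\le U$. If $Q$ is a single averaging matrix, then $\Delta'\ge L_1$. Over all population sizes, none of these three bounds can be improved, even when each confounder has blocks of equal size. For fixed $b$, as $\rho\to0$,*

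$$
L\sim\frac{a^2}{b^2}\,(\Delta^0)^2,\qquad L_1\sim\frac{a^2}{b}\,(\Delta^0)^{3/2}.
$$

Thus, for $0<\rho<1$, the upper bound in (1) is valid exactly when $q\ge4p\epsilon$. The lower bound fails for all $p,q>0$, since $L_1<a^2\rho^2$. The asymptotics show that no positive constant in place of $a^2$ would repair it.

### 2.3 Arbitrary groups and outcomes

For general outcomes, the bounds involve the total inequality $T$, which can be computed without group labels.

**Proposition 2 (Variance bounds).** *Let $F$ be the normalized variance. For all outcomes and every kernel (2),*

$$
|\Delta'-a\Delta^0|\le b\sqrt{T\Delta'}. \tag{3}
$$

*Equivalently,*

$$
\sqrt{a\Delta^0+\tfrac{b^2T}4}-\tfrac{b\sqrt T}2\ \le\ \sqrt{\Delta'}\ \le\ \sqrt{a\Delta^0+\tfrac{b^2T}4}+\tfrac{b\sqrt T}2. \tag{4}
$$

*For each value of $\Delta^0/T$ in $[0,1]$, the attainable ratios $\Delta'/T$ are dense in the interval that (4) allows. Two equal groups and one confounder with two equal blocks suffice for this.*

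*If in addition $PQ=QP$, then $a^2\Delta^0\le\Delta'\le\Delta^0+b^2(T-\Delta^0)$.*

The last statement supplies a hypothesis under which (1) is correct, and extends (1) to arbitrary populations. The hypothesis holds if each confounder is independent of the sensitive partition, refines it, or coarsens it.

### 2.4 Arbitrary generalized entropies

The measure of [8] is defined for every $F_\alpha$, so we ask how the choice of $\alpha$ affects its reliability. For $\delta\in(0,1]$, let

$$
\begin{aligned}
\mathrm{Over}_\alpha(b,\delta)&=\sup\{\Delta'/T:\ \Delta^0\le\delta T\},\\
\mathrm{Under}_\alpha(b,\delta)&=\sup\{\Delta^0/T:\ \Delta'\le\delta T\}.
\end{aligned}
$$

The suprema range over all populations, outcomes and kernels (2). The first is the most inequality that can be reported when the ground truth is small. The second is the most that can be present when the reported value is small.

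Fix any $b_0<1$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\alpha$ and $b_0$. Put

$$
\gamma=\min\{2,\max\{1,\alpha\}\}.
$$

**Proposition 3 (Bounds for every generalized entropy).** *For all real $\alpha$, all $0<b\le b_0$ and all $0<\delta\le1$,*

$$
\mathrm{Over}_\alpha(b,\delta)\asymp\delta+b^\gamma .
$$

*For $\alpha>0$,*

$$
\mathrm{Under}_\alpha(b,\delta)\asymp\delta+b\,\omega_\alpha(\delta),\qquad
\omega_\alpha(\delta)=\begin{cases}
\delta^{1/2}, & \alpha\ge2,\\
\delta^{1-1/\alpha}, & 1<\alpha<2,\\
1/\log(2/\delta), & \alpha=1,\\
1, & 0<\alpha<1.
\end{cases}
$$

*For $\alpha\le0$, $\mathrm{Under}_\alpha(b,\delta)=1$.*

The constants do not depend on the population size, the numbers of groups and confounders, or the range of the outcomes. For fixed $b$, the lower bound in (1) is therefore replaced as follows.

- For $\alpha>1$, we have $\Delta'\gtrsim T(\Delta^0/T)^{\gamma/(\gamma-1)}$, and the exponent is optimal.
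- For $\alpha=1$, we have $\Delta'\ge T\exp(-CT/\Delta^0)$ for a constant $C$, and the exponential loss is unavoidable.
- For $\alpha<1$, the ratio $\Delta'/T$ can tend to zero while $\Delta^0/T$ stays bounded away from zero.

### 2.5 Kernels with unequal weights

In (2), everyone receives the same total similarity from confounders. Without this property, even $\Delta'=0$ does not imply $\Delta^0=0$.

For example, give the sensitive groups $\{1,2\}$ and $\{3,4\}$ similarity 1. Add confounding blocks $\{1,3\}$ and $\{2,4\}$ with similarities 1 and 2, all including the diagonal. The column sums are $d=(4,6,4,6)$. For the unnormalized outcomes $y=(14,4,6,16)$, the vector $(y-10)/d=(1,-1,-1,1)$ sums to zero on every group and block. Every smoothed outcome is therefore 10, while the group means are 9 and 11.

An additive guarantee still holds, and it needs no block structure.

**Proposition 4 (Unstructured confounding).** *Let $\alpha>0$ and $b\le b_0$. Let $K$ be the column normalization of $aP+bR$, where $R$ is any nonnegative matrix whose row and column sums are at most one. Then*

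$$
\Delta'\lesssim\Delta^0+b^\gamma T\qquad\text{and}\qquad\Delta^0\lesssim\Delta'+b^\gamma T.
$$

## 3 Applications

### 3.1 Certifying fairness from the measured value

Suppose an auditor knows an upper bound $b$ on the confounding share of a partition kernel. For the normalized variance, (3) gives

$$
\Delta^0\le\frac{\Delta'+b\sqrt{T\Delta'}}{1-b}. \tag{5}
$$

The right side uses no group labels. The bound is deterministic, so it also applies to outcomes that were optimized to make $\Delta'$ small.

To see the size of the correction, take the setting of Section 2.2 with $p=q$ and $\Delta'\le10^{-4}$. The bound (1) would limit the gap in positive-label rates to 2 percentage points, whereas (5) limits it to 10.1 points. A gap of 9 points does occur: at $\rho=0.09$, the construction in Appendix A.2 gives $\Delta'=\Lambda(0.1)<7.6\times10^{-5}$.

### 3.2 A measure with a linear guarantee

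The losses above arise because sensitive and confounding averages can cancel in $Ky$. Pairing the smoothed outcomes with the original ones prevents this. For positive $y$ with mean one, define

$$
\Gamma_\alpha=\mathbb E\big[y\,f_\alpha(Ky)\big],\qquad f_\alpha(t)=\frac{t^{\alpha-1}-1}{\alpha(\alpha-1)},\qquad f_1(t)=\log t.
$$

**Proposition 5 (Linear lower bound).** *Let $0<\alpha\le2$ and $F=F_\alpha$. If $K=P$, then $\Gamma_\alpha=\Delta^0$. For every kernel (2),*

$$
\Gamma_\alpha\ \ge\ a\Delta^0+b\sum_c\beta_cF_\alpha(Q_cy)\ \ge\ a\Delta^0 .
$$

*The first inequality is an equality when $\alpha=2$.*

Like $\Delta'$, this measure needs only $K$ and $y$. For $\alpha=2$, it is $T$ times Moran's $I$ [9] with weight matrix $K$, a statistic that [8] discusses as related work. The guarantee has a cost: when $\Delta^0=0$, $\Gamma_2$ can reach $bT$, whereas $\Delta'\le b^2T$.

## 4 Related work and Discussion

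**Inequality indices and proxies.** The measure and the confounding model are due to Liu et al. [8], who build on decomposable indices [12] and their use in algorithmic fairness [14]. Chen et al. [2] analyze the bias of disparity estimates based on proxies, and Kallus et al. [5] characterize the disparities consistent with proxy data. Those works use group-membership probabilities, which are unavailable here.

**Averages of conditional expectations.** The vectors $Py$ and $Q_cy$ are conditional expectations of one variable. For binary outcomes they are coherent opinions [1], and $Ky$ is their linear pool. Such pools are known to be uncalibrated and to lack sharpness [10, 11]. Our lower bounds quantify how much dispersion a pool can lose relative to one component. Cichomski [3, Corollary 3.1] bounds the spread of coherent opinions using the fact that they lie on a sphere in $L^2$. Inequality (4) is a short application of that same fact. Propositions 1 and 3 need further arguments that use the binary or nonnegative nature of the outcomes.

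**Aggregation.** The second pairing in Section 2.2 reverses an association by aggregating, as in Simpson's paradox [13]. Ecological inference [4] bounds group disparities from observed neighborhood aggregates, whereas we optimize over unobserved partitions. Lemma 6 bounds each block by a concave function and then averages, in the spirit of concavification in Bayesian persuasion [6]. The function $D$ in Lemma 8 generates Le Cam's triangular divergence [7].

**Limitations.** Our bounds describe the worst case, and typical confounders may be much less harmful. Using them requires a bound on $b$, and we do not analyze how well a kernel learned from a graph fits the model. Proposition 3 gives optimal orders but not optimal constants. We make no optimality claim for Proposition 4.

## 5 Conclusion

We determined how far confounding attributes can move the group-free measure from the ground truth. The bounds are exact in the original binary setting, optimal for the normalized variance on arbitrary populations, and optimal up to constants for all generalized entropies. When the measure is used to certify fairness, indices with $\alpha\ge2$ give the best rate, and $\Gamma_\alpha$ offers a linear guarantee.

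## References

1. K. Burdzy and J. Pitman. Bounds on the probability of radically different opinions. arXiv:1903.07773, 2019.
2. J. Chen, N. Kallus, X. Mao, G. Svacha and M. Udell. Fairness under unawareness: Assessing disparity when protected class is unobserved. *Conference on Fairness, Accountability, and Transparency*, 2019.
3. S. Cichomski. Maximal spread of coherent distributions: a geometric and combinatorial perspective. arXiv:2007.08022, 2020.
4. H. Elzayn, J. Goldin, C. Guage, D. E. Ho and C. Morton. Monotone ecological inference. arXiv:2504.14752, 2025.
5. N. Kallus, X. Mao and A. Zhou. Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science* 68, 2022.
6. E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review* 101, 2011.
7. L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
8. D. Liu, V. Do, N. Usunier and M. Nickel. Group fairness without demographics using social networks. *FAccT*, 2023. arXiv:2305.11361.
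9. P. A. P. Moran. Notes on continuous stochastic phenomena. *Biometrika* 37, 1950.
10. R. Ranjan and T. Gneiting. Combining probability forecasts. *Journal of the Royal Statistical Society B* 72, 2010.
11. V. A. Satopää. Combining information from multiple forecasters: Inefficiency of central tendency. arXiv:1706.06006, 2017.
12. A. F. Shorrocks. The class of additively decomposable inequality measures. *Econometrica* 48, 1980.
13. E. H. Simpson. The interpretation of interaction in contingency tables. *Journal of the Royal Statistical Society B* 13, 1951.
14. T. Speicher, H. Heidari, N. Grgić-Hlača, K. P. Gummadi, A. Singla, A. Weller and M. B. Zafar. A unified approach to quantifying algorithmic unfairness. *KDD*, 2018.

## A Proofs

Throughout, $x=y-1$, so that $x\ge-1$ and $\mathbb Ex=0$.

### A.1 Lemmas for Proposition 1

In the binary setting, $x\in\{\pm1\}^n$. Let $s=1$ on the first group and $s=-1$ on the second. Then $Px=\rho s$, and the concordant individuals are those with $x=s$. Define

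$$
u=\mathbb E[x\,Qx\mid x=s],\qquad v=\mathbb E[x\,Qx\mid x\ne s].
$$

Both lie in $[-1,1]$. Also define

$$
\psi(t)=t\quad(-1\le t\le0),\qquad \psi(t)=\frac{t(1-t)}{1+t}=2-t-\frac2{1+t}\quad(0\le t\le1).
$$

Both pieces are concave and have slope one at zero, so $\psi$ is concave on $[-1,1]$.

**Lemma 6.** *Every $Q$ in (2) satisfies $mu\ge-\bar m\,\psi(v)$ and $mu-\bar mv\le m$.*

*Proof.* Consider a block $B$ of a confounder $c$. Let $d$ be its fraction of discordant members. Let $g$ and $h$ be the averages over $B$ of $x\mathbf 1_{x=s}$ and $x\mathbf 1_{x\ne s}$. The block mean of $x$ is $z=g+h$, and we have $|g|\le1-d$ and $|h|\le d$.

Give $B$ the weight $\pi_B=\beta_c|B|/n$. Summing over all blocks of all confounders,

$$
\sum\pi_B=1,\qquad\sum\pi_B\,d=\bar m,\qquad\sum\pi_B\,gz=mu,\qquad\sum\pi_B\,hz=\bar mv.
$$

The second claim follows from $gz-hz=g^2-h^2\le1-d$.

For the first claim, a block with $d=0$ has $-gz=-z^2\le0$. We show that every other block satisfies

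$$
-gz\le d\,\psi(hz/d). \tag{6}
$$

Negating both $g$ and $h$ leaves (6) unchanged, so assume $z\ge0$.

If $h\le0$, then $-gz=hz-z^2\le hz$, which is (6).

If $h>0$, then $2h=z+(h-g)\le z+1$. Therefore

$$
-g=h-z\le h-\frac{2hz}{1+z}=h\,\frac{1-z}{1+z},
$$

and so $-gz\le h\psi(z)$. Since $0<h/d\le1$, concavity and $\psi(0)=0$ give $h\psi(z)\le d\psi(hz/d)$. This proves (6).

Summing (6) and applying Jensen's inequality with weights $\pi_Bd/\bar m$ gives $-mu\le\bar m\psi(v)$. ∎

**Lemma 7.** *Any values of $(\Delta^0,\Delta',T)$ attained by a kernel (2) are also attained on a replicated population, with the same weights and number of confounders, by confounders whose blocks all have equal size.*

*Proof.* Replace each individual by $N=n!$ copies. Split the copies of each confounding block $B$ into $|B|$ blocks, each holding $N/|B|$ copies of every member of $B$. Each new block has size $N$ and the same mean outcome as $B$. The distributions of $y$, $Py$ and $Ky$ are unchanged. ∎

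### A.2 Proposition 1

*Proof.* We prove the three bounds, construct kernels that attain or approach them, and then derive the asymptotics.

**Lower bound.** Since $x^2=1$, we have $\Delta'=\mathbb E(x\,Kx)^2$, where $x\,Kx=a\rho\,xs+b\,x\,Qx$. Jensen's inequality, applied separately to the concordant and discordant individuals, gives

$$
\Delta'\ge m(a\rho+bu)^2+\bar m(a\rho-bv)^2. \tag{7}
$$

Equality holds if $x\,Qx$ is constant on each of these two sets.

Put $e(t)=a\rho-b(\bar m/m)\psi(t)$. By Lemma 6, $a\rho+bu\ge e(v)$. There are three cases.

- If $v\le0$, then $u\ge0$, and (7) gives $\Delta'\ge a^2\rho^2=\Lambda(0)$.
- If $v>0$ and $e(v)\ge0$, then (7) gives $\Delta'\ge\Lambda(v)$.
- If $v>0$ and $e(v)<0$, choose $v'\in(0,v)$ with $e(v')=0$. Since $\bar m\le m$ and $\psi(v')\le v'$, we have $bv'\ge a\rho$. Hence $\Delta'\ge\bar m(bv-a\rho)^2\ge\bar m(bv'-a\rho)^2=\Lambda(v')$.

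In every case, $\Delta'\ge L$.

**One confounder.** If $Q$ is a projection, then $\|Qx\|^2=\langle x,Qx\rangle=mu+\bar mv$. Also $\langle s,Qx\rangle=mu-\bar mv$. Expanding $\|a\rho s+bQx\|^2$ gives

$$
\Delta'=a^2\rho^2+(b^2+2ab\rho)\,mu+(b^2-2ab\rho)\,\bar mv. \tag{8}
$$

Substitute $mu\ge-\bar m\psi(v)$. For $v\le0$, this gives $\Delta'\ge a^2\rho^2-4ab\rho\bar mv\ge a^2\rho^2$. For $v\ge0$, it gives

$$
\Delta'\ge a^2\rho^2-(1-\rho)\,\frac{bv(2a\rho-bv)}{1+v}. \tag{9}
$$

Thus $\Delta'\ge L_1$.

**Upper bound.** The quantity $\Delta'$ is convex in $Q$, so it suffices to bound (8).

If $b\ge2a\rho$, then (8) is at most its value at $u=v=1$. This value is $a^2\rho^2+2ab\rho^2+b^2=\rho^2+b^2(1-\rho^2)=U$.

If $b<2a\rho$, rewrite (8) as

$$
a^2\rho^2+2b^2mu+(2ab\rho-b^2)(mu-\bar mv).
$$

By $u\le1$ and Lemma 6, this is at most its value at $(u,v)=(1,0)$. By (8), that value exceeds the one at $(1,1)$ by $\bar mb(2a\rho-b)$, so it equals $U$.

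**Optimality.** The partition by label has $(u,v)=(1,1)$. The partition into concordant positives, concordant negatives and all discordant individuals has $(u,v)=(1,0)$. Hence $U$ is attained.

Now fix a rational $t\in[0,1]$, and replicate the population so that the following counts are integers. In each sensitive group, form one block from all $\bar mn/2$ discordant members and $\frac{1-t}{1+t}\,\bar mn/2$ concordant members. There are enough of the latter because $\bar m\le m$. On these two blocks, $Qx=-ts$. Put everyone else in a third block, whose mean is zero by symmetry. This partition has

$$
v=t,\qquad mu=-\bar m\psi(t),
$$

so it gives equality in (9).

Next, let $Q$ be the uniform mixture of these partitions over all choices of the concordant members. The values of $u$ and $v$ are unchanged, and $x\,Qx$ is now constant on the concordant set and on the discordant set. Equality holds in (7), so $\Delta'=\Lambda(t)$.

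By continuity in $t$, both $L_1$ and $L$ are infima. Lemma 7 makes the blocks equal in size.

**Asymptotics.** We have

$$
\frac{bv(2a\rho-bv)}{1+v}=2b^2+2ab\rho-b^2(1+v)-\frac{b^2+2ab\rho}{1+v}.
$$

When $2a\rho\le3b$, the maximum over $[0,1]$ is at $1+v=\sqrt{1+2a\rho/b}$. Hence

$$
L_1=a^2\rho^2-(1-\rho)\big(\sqrt{b^2+2ab\rho}-b\big)^2=\frac{a^2\rho^3}{b}+O(\rho^4).
$$

For $L$, take $v=a\rho/b+a\rho^2/b^2$. Then $\frac{\bar m}m\frac{1-v}{1+v}=1-2\rho/b+O(\rho^2)$. The two squared expressions in $\Lambda(v)$ are therefore $a\rho^2/b+O(\rho^3)$ and $-a\rho^2/b$, so $L\le a^2\rho^4/b^2+O(\rho^5)$.

Conversely, inequality (4), which is proved independently below, gives

$$
\sqrt L\ge\sqrt{a\rho^2+b^2/4}-b/2=a\rho^2/b+O(\rho^4).\qquad∎
$$

### A.3 Proposition 2

*Proof.* **Bounds.** The matrix $Q$ is symmetric with eigenvalues in $[0,1]$, so $\|(2Q-I)x\|\le\|x\|=\sqrt T$. Write

$$
Kx=\Big(aPx+\frac b2x\Big)+\frac b2(2Q-I)x. \tag{10}
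$$

The first summand has squared norm

$$
\kappa^2=a^2\Delta^0+ab\Delta^0+\frac{b^2T}4=a\Delta^0+\frac{b^2T}4.
$$

The triangle inequality now gives (4). Since $\kappa\ge b\sqrt T/2$, (4) is equivalent to

$$
\big(\sqrt{\Delta'}-b\sqrt T/2\big)^2\le\kappa^2\le\big(\sqrt{\Delta'}+b\sqrt T/2\big)^2,
$$

and expanding the squares gives (3).

**Optimality.** Let $s,c\in\{\pm1\}^n$ have mean zero and encode the sensitive and confounding attributes. By choosing $n$ and their overlap, we can make $\langle s,c\rangle=\cos\sigma$ any rational number in $(-1,1)$.

Identify the span of $s$ and $c$ isometrically with the complex plane, so that $s=1$ and $c=e^{i\sigma}$. On this plane, $P$ and $Q$ are the orthogonal projections onto the lines through $s$ and $c$.

Given $\theta\in[0,1]$, choose $\tau$ with $\cos^2\tau=\theta$. Let $x=\lambda e^{i\tau}$, with $\lambda>0$ small enough that all outcomes are positive. Then $T=\lambda^2$ and $\Delta^0/T=\theta$. By (10),

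$$
\sqrt{\Delta'/T}=\Big|a\cos\tau+\frac b2e^{i\tau}+\frac b2e^{i(2\sigma-\tau)}\Big|.
$$

The available $\sigma$ are dense in $(0,\pi)$, so the last term is dense in the circle of radius $b/2$. The first two terms sum to a number of modulus $\sqrt{a\theta+b^2/4}\ge b/2$. The values of $\sqrt{\Delta'/T}$ are therefore dense in the interval given by (4).

**Commuting kernels.** If $PQ=QP$, then

$$
Kx=(aI+bQ)Px+bQ(I-P)x
$$

is an orthogonal sum. The first term has norm between $a\|Px\|$ and $\|Px\|$. The second has squared norm at most $b^2(T-\Delta^0)$. ∎

### A.4 Lemmas for Proposition 3

The first lemma shows that if $Ky$ is nearly constant, then so is the confounding part of the smoothing. It does not depend on the index.

**Lemma 8.** *Let $D(t)=t^2/(2+t)$ for $t\ge-1$. Every kernel (2) satisfies*

$$
\mathbb E\,D(bQx)\le4b\;\mathbb E\big[\,|x|\min(|Kx|,1)\,\big].
$$

*Proof.* Define $\eta(t)=t/(2+t)$ for $t\ge-1$, and $\eta(t)=-1$ for $t<-1$. This function is concave on $[-1,\infty)$ and has the sign of $t$. It is 2-Lipschitz with values in $[-1,1]$, so

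$$
|\eta(t)-\eta(t')|\le2\min(|t-t'|,1). \tag{11}
$$

The function $D(t)=t-2+4/(2+t)$ is convex. For $t\ge-1$, direct calculation gives

$$
(1+t)\,\eta(bt)=\frac{bt}2+\frac{2-b}{2b}\,D(bt). \tag{12}
$$

Let $z_c=Q_cx$ and $z=Qx$. These vectors have mean zero and entries at least $-1$. By Jensen's inequality, $\mathbb E\,\eta(bz)\le0$. Therefore

$$
\begin{aligned}
\mathbb E[x\,\eta(bz)]&\ge\mathbb E[y\,\eta(bz)]\\
&\ge\sum_c\beta_c\,\mathbb E[y\,\eta(bz_c)]\\
&=\sum_c\beta_c\,\mathbb E[(1+z_c)\,\eta(bz_c)]\\
&=\frac{2-b}{2b}\sum_c\beta_c\,\mathbb E\,D(bz_c)\ \ge\ \frac1{2b}\,\mathbb E\,D(bz).
\end{aligned}
$$

The second line uses concavity of $\eta$ and $y\ge0$. The third holds because $\eta(bz_c)$ is constant on the blocks of $c$. The last uses (12) and convexity of $D$.

Similarly, $\eta(-aPx)$ is constant on the sensitive groups, so

$$
\mathbb E[x\,\eta(-aPx)]=\mathbb E[Px\;\eta(-aPx)]\le0.
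$$

Subtracting, we obtain

$$
\mathbb E\,D(bz)\le2b\,\mathbb E\big[x\,\big(\eta(bz)-\eta(-aPx)\big)\big].
$$

The two arguments of $\eta$ differ by $bz+aPx=Kx$, so (11) completes the proof. ∎

Write $\phi=\phi_\alpha$ and $\Phi(t)=\phi(1+|t|)$. The function $\Phi$ is even and convex, with $\Phi(0)=0$.

**Lemma 9.** *For $|t|\le1$, we have $\Phi(t)\asymp t^2$. For $|t|\ge1$, we have $\Phi(t)\asymp|t|^{\max(\alpha,1)}$ if $\alpha\ne1$, and $\Phi(t)\asymp|t|(1+\log|t|)$ if $\alpha=1$. Moreover,*

$$
\Phi(t+t')\lesssim\Phi(t)+\Phi(t'),\qquad\Phi(bt)\lesssim b^\gamma\Phi(t).
$$

*If $\alpha>0$, then $\phi(1+t)\asymp\Phi(t)$ for all $t\ge-1$.*

*Proof.* The growth estimates follow by integrating $\phi''(t)=t^{\alpha-2}$ twice, starting from $\phi(1)=\phi'(1)=0$. They imply $\Phi(2t)\lesssim\Phi(t)$, which with convexity gives the first displayed inequality. They also show that $\Phi(t)/|t|^\gamma$ is comparable to a nondecreasing function of $|t|$, which gives the second.

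For $\alpha>0$, the function $\phi$ is continuous on $[0,1]$ and positive on $[0,1)$, with $\phi''(1)=1$. Hence $\phi(1+t)\asymp t^2$ on $[-1,0]$. ∎

### A.5 Proposition 3

*Proof.* We first prove the upper bounds and then give matching examples. For $\alpha>0$, Lemma 9 gives

$$
T\asymp\mathbb E\,\Phi(x),\qquad\Delta^0\asymp\mathbb E\,\Phi(Px),\qquad\Delta'\asymp\mathbb E\,\Phi(Kx).
$$

**Upper bound on Over.** For $\alpha\le1$, we have $\gamma=1$, and convexity gives $\Delta'\le a\Delta^0+bT$. For $\alpha>1$, Lemma 9 and Jensen's inequality give

$$
\Delta'\lesssim\mathbb E\,\Phi(Px)+b^\gamma\,\mathbb E\,\Phi(Qx)\lesssim\Delta^0+b^\gamma T.
$$

**Upper bound on Under.** Let $\alpha>0$ and $\Delta'\le\delta T$. Write $g=aPx$, $\zeta=bQx$ and $w=g+\zeta=Kx$. Both $g$ and $\zeta$ are at least $-1$. We claim that, entrywise,

$$
\Phi(g)\lesssim\Phi(w)+D(\zeta). \tag{13}
$$

If $g\ge2$, then $w\ge g/2$, so $\Phi(g)\lesssim\Phi(w)$. Otherwise $|g|\le2$, so $|g|\le\min(|w|,2)+\min(|\zeta|,2)$. In that case,

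$$
\Phi(g)\lesssim g^2\lesssim\min(w^2,4)+\min(\zeta^2,4)\lesssim\Phi(w)+D(\zeta).
$$

This proves (13).

Since $a\ge1-b_0$, we have $\Phi(Px)\lesssim\Phi(g)$. Averaging (13) and applying Lemma 8 gives

$$
\Delta^0\lesssim\delta T+b\,J,\qquad J=\mathbb E\big[|x|\min(|w|,1)\big]. \tag{14}
$$

To bound $J$, fix $M\ge1$. For $|t|\le M$, Lemma 9 gives $t^2\lesssim M^{2-\gamma}\Phi(t)$. For $|t|>M$, convexity gives $|t|\le\Phi(t)\,M/\Phi(M)$. Also $\mathbb E\min(w^2,1)\lesssim\delta T$. Applying Cauchy–Schwarz on the set where $|x|\le M$, we obtain

$$
\begin{aligned}
J&\le\sqrt{\mathbb E[x^2\mathbf 1_{|x|\le M}]\;\mathbb E\min(w^2,1)}+\mathbb E\big[|x|\mathbf 1_{|x|>M}\big]\\
&\lesssim T\Big(\sqrt{\delta M^{2-\gamma}}+\frac M{\Phi(M)}\Big).
\end{aligned}
$$

We choose $M$ as follows.

| Range | Choice of $M$ | Resulting bound on $J/T$, up to constants |
|---|---|---|
| $\alpha\ge2$ | $M\to\infty$ | $\delta^{1/2}$ |
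| $1<\alpha<2$ | $\delta^{-1/\alpha}$ | $\delta^{1-1/\alpha}$ |
| $\alpha=1$ | $\delta^{-1/2}$ | $\delta^{1/4}+1/\log(2/\delta)$ |
| $0<\alpha<1$ | $1$ | $1$ |

Since $\delta^{1/4}\lesssim1/\log(2/\delta)$, each row gives $J\lesssim T\omega_\alpha(\delta)$. By (14), $\mathrm{Under}_\alpha(b,\delta)\lesssim\delta+b\,\omega_\alpha(\delta)$.

**Examples with nearly equal outcomes.** For a fixed mean-zero vector $x$ and any $\alpha$,

$$
F_\alpha(1+\lambda x)=\tfrac12\lambda^2\|x\|^2+O(\lambda^3)\qquad(\lambda\to0).
$$

Thus every pair of ratios $(\Delta^0/T,\Delta'/T)$ attained for the variance is a limit of pairs attained for $F_\alpha$.

Apply Proposition 2 with $\Delta^0/T=\delta/2$. The upper endpoint for $\Delta'/T$ is at least $a\delta/2+b^2$, so

$$
\mathrm{Over}_\alpha(b,\delta)\ge a\delta/2+b^2. \tag{15}
$$

Next apply it with $\Delta^0/T=\theta=(\delta+b\sqrt\delta)/4$. The lower endpoint $\delta_-$ for $\Delta'/T$ satisfies $\delta_-+b\sqrt{\delta_-}=a\theta$, so $\delta_-<\delta$. Hence

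$$
\mathrm{Under}_\alpha(b,\delta)\ge(\delta+b\sqrt\delta)/4. \tag{16}
$$

These bounds settle the case $\alpha\ge2$, and they supply the term $\delta$ for every $\alpha$.

**Examples with one large outcome.** Let $\alpha<2$ and $n\ge2$. Let $y^{(n)}$ equal $(n+1)/2$ at one individual $i$ and $1/2$ at the other $n-1$. Its mean is one, and Lemma 9 gives $T\asymp\Phi(n)/n$.

For Over, take two sensitive groups, each with outcomes $y^{(n)}$, and let $Q=I$. Then $\Delta^0=0$ and $\Delta'\ge\Phi(b(n-1)/2)/n$. Letting $n\to\infty$ and using Lemma 9 gives $\mathrm{Over}_\alpha(b,\delta)\gtrsim b^\gamma$. Together with (15), this proves the claim about Over.

For Under, let $0<\alpha<2$ and $n=\lceil C\delta^{-1/\gamma}\rceil$, where $C\ge2$ is a large constant depending only on $\alpha$. Lemma 9 gives

$$
\frac1{\Phi(n)}\lesssim n^{-\gamma}\le C^{-\gamma}\delta,\qquad\frac n{\Phi(n)}\asymp\omega_\alpha(\delta). \tag{17}
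$$

The implied constant in the first estimate does not depend on $C$.

If $bn<1$, then $b\,\omega_\alpha(\delta)\lesssim1/\Phi(n)\lesssim\delta$, and (16) suffices.

Otherwise, put $b'=\lfloor bn\rfloor/n\in[b/2,b]$ and $a'=1-b'$. Use the outcomes $y=y^{(n)}$, with sensitive groups $A\ni i$ and $B$ of sizes $a'n$ and $b'n$. Obtain the confounding partition by exchanging $i$ with some $j\in B$, and write $B'=(B\setminus\{j\})\cup\{i\}$. Then

$$
Py=\frac12+\frac{\mathbf 1_A}{2a'},\qquad Qy=\frac12+\frac{\mathbf 1_{B'}}{2b'}.
$$

The kernel $K=a'P+b'Q$ has the form (2) with share $b$, because $b'\le b$. It gives

$$
Ky=\tfrac12\,(1+\mathbf 1_A+\mathbf 1_{B'}),
$$

which equals $3/2$ at $i$, $1/2$ at $j$, and $1$ everywhere else. Therefore

$$
\Delta'=\frac{\phi(3/2)+\phi(1/2)}n,\qquad\Delta^0\ge b'\phi(1/2).
$$

By (17), the ratio $\Delta'/T\asymp1/\Phi(n)$ is at most $\delta$ once $C$ is large enough. Also $\Delta^0/T\gtrsim bn/\Phi(n)\asymp b\,\omega_\alpha(\delta)$. Together with (16), this proves the claim about Under for $\alpha>0$.

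**The case $\alpha\le0$.** Give two equal groups the constant outcomes $t$ and $2-t$, and let $Q$ average over everyone. As $t\to0$, we have $\Delta^0=T\to\infty$. Meanwhile $Ky=ay+b$ stays in $[b,2]$, so $\Delta'$ stays bounded. Hence $\mathrm{Under}_\alpha(b,\delta)=1$. ∎

### A.6 Proposition 4

*Proof.* Let $d$ be the vector of column sums of $aP+bR$, and let $r=K\mathbf 1$. The row and column sums of $aP+bR$ lie in $[a,1]$, so $a\le r\le1/a$. Column normalization gives $\mathbb Er=\mathbb E[Ky]=1$. By Lemma 9,

$$
\Delta'=\mathbb E\big[r\,\phi(1+Kx/r)\big]\asymp\mathbb E\,\Phi(Kx).
$$

Next, $Kx-Px=P\big((a/d-1)x\big)+bR(x/d)$, and $|a/d-1|\le b$. Entrywise, this gives

$$
|Kx-Px|\le b\,P|x|+\frac ba\,R|x|.
$$

Both $P$ and $R$ have row and column sums at most one. Since $\Phi$ is convex and $\Phi(0)=0$, both $\mathbb E\,\Phi(P|x|)$ and $\mathbb E\,\Phi(R|x|)$ are at most $\mathbb E\,\Phi(x)$. Lemma 9 then yields $\mathbb E\,\Phi(Kx-Px)\lesssim b^\gamma T$.

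The two claims follow by applying $\Phi(t+t')\lesssim\Phi(t)+\Phi(t')$ to $Kx=Px+(Kx-Px)$ and to $Px=Kx+(Px-Kx)$. ∎

### A.7 Proposition 5

*Proof.* For any averaging matrix $\Pi$, the vector $f_\alpha(\Pi y)$ is constant on blocks. Hence

$$
\mathbb E[y\,f_\alpha(\Pi y)]=\mathbb E[\Pi y\,f_\alpha(\Pi y)]=F_\alpha(\Pi y).
$$

Taking $\Pi=P$ proves the first claim.

For $0<\alpha\le2$, we have $f_\alpha''(t)=\frac{\alpha-2}{\alpha}\,t^{\alpha-3}\le0$, so

$$
f_\alpha(Ky)\ge af_\alpha(Py)+b\sum_c\beta_cf_\alpha(Q_cy),
$$

with equality when $\alpha=2$. Multiplying by $y$ and averaging gives the first inequality. The second holds because $F_\alpha\ge0$. ∎
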